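# SHARP LIMITS OF PRECISION CERTIFICATES FOR TEACHER–STUDENT CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision certificate bounds how often a consistency mask selects an edit that changes the target. Its value for learning depends on whether few such selections imply small bias. We determine how far this implication holds for a fixed mask, squared loss and an unrestricted predictor on a finite input space. Let $a$ be the probability that an edit is selected and changes a binary target, and fix the penalty weight $\lambda$. When gradients pass through both views, the population bias is $O(a)$. When the clean view is a detached soft teacher, the worst-case bias as $a\to0$ has order $a$ for $\lambda<4$, order $a\log(1/a)$ for $\lambda=4$, and order $a^{2/q}$ for $\lambda>4$, where $\lambda=q^q/(q-1)^{q-1}$. The upper bounds hold for every augmentation. The lower bounds hold for marginal-preserving augmentations, under which unmasked training has bias linear in its violation rate. In one family, a mask whose precision and selection rate tend to one raises the optimally tuned risk by a polynomial factor. With linear features and $\lambda>4$, even the oracle mask can make training diverge. Finally, for marginal-preserving edits, we give a label-free pruning rule that restores linear bias and show that its tradeoff is optimal up to constants.

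## 1 INTRODUCTION

Consistency training asks a model to agree with itself across an edit of its input. Some edits change the correct answer, as when a deleted sentence was the only evidence for a relation. A mask can exclude those edits. Because the mask will make mistakes, we need to know how much damage a small number of mistakes can do.

Anonymous (2026) certifies the precision of such a mask from independent validity labels and relates precision to risk in a mixture of identically shrunk outputs. In that model, bias is proportional to the mass of invalid selections. A sufficiently precise mask with a sufficiently high selection rate then improves on the all-output penalty. The analysis leaves open whether these conclusions extend to input-dependent masks and to other forms of consistency training.

The form matters because many methods treat one view as a teacher and send no gradient through it (Tarvainen & Valpola, 2017; Miyato et al., 2019; Xie et al., 2020). An input can be a student in one pair and a teacher in the next. An error introduced by one invalid pair can therefore travel through many valid pairs. If the edit preserves the input marginal, each input teaches as often as it is taught, which keeps the total error small. A mask can destroy this balance, and a precision certificate does not measure it.

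We find the exact order of the resulting bias. At $\lambda=256/27\approx9.5$, for example, consider a marginal-preserving edit and a mask with invalid-selection mass $a$ and rejected mass $u\ge a$. The worst-case bias has order $\sqrt{au}$. The pairs that the mask rejects contribute to this expression as much as the pairs that it selects wrongly.

The paper makes three contributions.

- For unrestricted predictors on finite spaces, we give matching upper and lower bounds on population squared bias for every weight and every degree of teacher detachment. The symmetric penalty is the only member of this family whose worst-case bias is linear at all weights (Theorem 3).
- We construct examples in which masking a detached teacher is polynomially worse than not masking, even after tuning (Theorem 5). With linear features, the oracle mask can cause divergence above the same critical weight (Proposition 6).
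- For marginal-preserving edits above the critical weight, we determine the number of i.i.d. validity labels needed to certify small bias. For a fully detached teacher, we also determine the best repair by label-free pruning, up to constants (Corollary 7 and Theorem 8).

## 2 RELATED WORK

**Consistency under imperfect augmentation.** Yang et al. (2023) analyze consistency regularization with misspecified augmentations. HaoChen et al. (2021) and Oberman (2026) bound error through the mass of label-changing edges in a symmetric augmentation graph. He & Huang (2026) use an audited validity budget to correct a fixed teacher under a reversible kernel. The penalties and operators in these analyses, and in Anonymous (2026), are symmetric. Our linear bound for the symmetric case is the usual energy estimate. The new results concern unequal gradients on the two views.

**Averaging on directed graphs.** The stationary predictor below is an equilibrium of the model of Friedkin & Johnsen (1990). The closest earlier construction is Example 3.1 of Bindel et al. (2015). On a directed $2^k$-ary tree with $N$ nodes, one dissenting root causes total cost of order $\log N$ for $k=2$ and $N^{1-2/k}$ for $k>2$. In our normalization, this family already shows a logarithm at $\lambda=4$ and gives bias $a^{2/\log_2\lambda}$ at $\lambda=2^k>4$. We use their geometric mechanism, with an optimized growth rate that replaces $\log_2\lambda$ by $q\approx\lambda/\mathrm e$. We then prove that no graph does worse. Chen et al. (2016) bound the price of anarchy when each node's influence is limited by the influence it receives. Our upper bound needs no such condition.

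**Temporal-difference learning.** Linear temporal-difference learning is stable under the stationary distribution (Tsitsiklis & Van Roy, 1997) and can diverge under other sampling laws (Baird, 1995). Proposition 6 is an analogue of this contrast in which the mask changes the sampling law. The influence weights in our pruning rule resemble the follow-on weights of Sutton et al. (2016).

## 3 MASKED CONSISTENCY WITH A TEACHER

We first define the trained predictor and the two properties of a mask that control its bias.

### 3.1 The stationary predictor

An *instance* consists of a finite input space, a target $\eta$ with values in $[0,1]$, and a joint law of $(X,X',\hat V)$. Here $X\sim P$ is an input, $X'$ is its edited view, and $\hat V\in\{0,1\}$ is a mask held fixed during training. Labels satisfy $\mathbb E[y\mid X]=\eta(X)$. Multiple outputs are covered by treating each input–output pair as an input. The edit is *marginal-preserving* if $X'\sim P$.

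Write $W(x,z)=\mathbb P[X=x,X'=z,\hat V=1]$. We discard inputs that have zero $P$-mass and never occur as a selected view. For $\lambda>0$ and $\beta\in[0,1]$, training descends

$$
\mathbb E(f(X)-y)^2+\lambda\,\mathbb E\Big[\hat V\Big\{(f(X')-\operatorname{sg}f(X))^2+\beta\,(\operatorname{sg}f(X')-f(X))^2\Big\}\Big],\tag{1}
$$

where $\operatorname{sg}$ stops the gradient. The value $\beta=1$ gives the squared penalty of Anonymous (2026), and $\beta=0$ gives a detached teacher. Except in Section 4.4, $f$ is unrestricted. It is stationary when every function $h$ satisfies

$$
\mathbb E[(f-\eta)(X)\,h(X)]=\lambda\,\mathbb E\big[\hat V\,(f(X)-f(X'))\,(h(X')-\beta h(X))\big].\tag{2}
$$

Equivalently, at every input $z$,

$$
(Lf)(z):=P(z)f(z)+\lambda\sum_x\big[W(x,z)+\beta W(z,x)\big](f(z)-f(x))=P(z)\eta(z).\tag{3}
$$

For $\beta=0$, replacing both squared losses by soft-target cross-entropy gives the same equation, because the logit gradient is prediction minus target.

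**Lemma 1** (Comparison). *If $Lg\le Lg'$ pointwise, then $g\le g'$. Consequently (3) has a unique solution, and its values lie in $[0,1]$.*

The error of this solution is $\xi=f-\eta$, and its *bias* is $\mathbb E\,\xi(X)^2$. This is the excess risk that remains with unlimited task labels.

### 3.2 Conflict and imbalance

Let $\operatorname{out}(z)=\sum_xW(z,x)$ and $\operatorname{in}(z)=\sum_xW(x,z)$ be the masses with which $z$ serves as teacher and as student.

**Definition 2** (Conflict and imbalance). The *conflict* of an instance is $\mathbb E[\hat V\,|\eta(X)-\eta(X')|]$. Its *imbalance* is $\sum_z(\operatorname{out}(z)-\operatorname{in}(z))_+$.

A pair is *valid* if $\eta(X)=\eta(X')$. Following Anonymous (2026), let $s$ be the selection rate, $p$ the valid fraction of selected pairs, and $\pi$ the probability of an invalid pair. Conflict is at most $s(1-p)$, with equality for binary targets. If validity allows a tolerance $\varepsilon_v$, conflict is at most $s(1-p+\varepsilon_v)$.

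Under marginal preservation, $\operatorname{out}(z)-\operatorname{in}(z)\le\mathbb P[X'=z,\hat V=0]$. Imbalance is then at most $1-s$. In particular, it vanishes for the all-output mask $\hat V\equiv1$.

## 4 CRITICAL WEIGHTS AND CERTIFIED BIAS

We characterize worst-case bias, describe the extremal example, and then turn to tuned risk and restricted features.

### 4.1 The worst-case bias

For $r\ge1$ put $H_r(t)=\lambda(1-t)(t^{r-1}-\beta)$, and define

$$
q=\min\{r\ge1: H_r(t)\le1\text{ for all }0<t<1\},\qquad \lambda_c=\frac4{(1-\beta)^2},
$$

with $\lambda_c=\infty$ at $\beta=1$. The exponent $q$ is below, equal to or above $2$ according as $\lambda$ is below, equal to or above $\lambda_c$ (Appendix A.1). Throughout, the positive constants $c$ and $C$ depend only on $\lambda$ and $\beta$.

**Theorem 3** (Sharp bias law). *Let $0<a\le1$ and $0\le u\le1$. Let $B(a,u)$ be the supremum of the bias over all instances with conflict at most $a$ and imbalance at most $u$. Then*

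$$
c\,a\,\Gamma(1+u/a)\le B(a,u)\le C\,a\,\Gamma(1+u/a),\qquad
\Gamma(v)=\begin{cases}1,&\lambda<\lambda_c,\\ 1+\log v,&\lambda=\lambda_c,\\ v^{\,1-2/q},&\lambda>\lambda_c.\end{cases}
$$

*The lower bound holds with a binary target, a marginal-preserving edit, and a mask that keeps every valid pair and satisfies $s(1-p)\le a$ and $1-s\le u$.*

Under marginal preservation, a certificate $p\ge1-\alpha$ thus guarantees bias at most $C\alpha\,\Gamma(1+(1-s)/\alpha)$. No mixture or diagonalizability assumption is needed.

For a detached teacher with $\lambda>4$, maximizing $H_q$ gives

$$
\lambda=\frac{q^q}{(q-1)^{q-1}},\qquad\text{so that}\qquad \frac\lambda{\mathrm e}<q<1+\frac\lambda{\mathrm e}.
$$

When $a\le u$, the worst-case bias has order $a^{2/q}u^{1-2/q}$. The exponent of $a$ is $2/3$ at $\lambda=27/4$, is $1/2$ at $\lambda=256/27$, and tends to zero as the weight grows.

The upper bound rests on a tail estimate that holds at the critical exponent itself.

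**Lemma 4** (Tail bound). *Every instance with conflict at most $a$ satisfies*

$$
\mathbb P[|\xi(X)|\ge\tau]\le C_1\,a\,\tau^{-q}\quad\text{for }0<\tau\le1,\qquad C_1=4\lambda(1+2\lambda).
$$

The lemma also shows where the amplified bias lies. Errors of size at least $1/2$ have probability at most $C_12^qa$. The fractional power comes from smaller errors spread over many more inputs. Both results are proved in Appendices A.2 and A.3.

### 4.2 The deletion chain

The extremal example has parameters $m>0$, $b>1$ and an integer $\ell\ge1$. Level $j\in\{0,\dots,\ell\}$ has mass $m_j=mb^j$ and represents a document with $\ell-j$ sentences. An edit deletes one sentence, and an empty document is replaced by a fresh one. Formally, with $m_{-1}=0$,

$$
\mathbb P[X=j,X'=j+1]=m_j\quad(j<\ell),\qquad \mathbb P[X=\ell,X'=j]=m_j-m_{j-1}\quad(j\le\ell).
$$

Any remaining mass sits on an idle input that the edit leaves fixed. Both marginals equal $P$. The target is one at level $0$ and zero elsewhere. The mask rejects exactly the replacements, so

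$$
s(1-p)=m,\qquad 1-s=m_\ell,\qquad \pi=2m.
$$

Only the first deletion is an invalid selection. Its error decays along the chain, but each step reaches $b$ times as much mass.

### 4.3 How masking affects optimized risk

One can avoid the fractional power by keeping $\lambda$ small, but a small weight removes little variance. The next result shows that tuning need not resolve this conflict.

Take $N$ equally likely inputs and observe each $n/N$ times with independent, centered, unit-variance noise. Fit (3) with the label means in place of $\eta$. This is the fixed-design linear model with one-hot features and a population penalty. Its unregularized excess risk is $\mathcal R_0=N/n$.

**Theorem 5** (A precise mask can lose after tuning). *For each even $\ell\ge2$, there is a marginal-preserving instance with $N=4^\ell$, $n=2^{7\ell/2}$, $s=1-2^{-\ell}$ and $s(1-p)=\pi/2=4^{-\ell}$ that has the following properties.*

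1. *With the mask and $\beta=0$, the excess risk is at least $\mathcal R_0/144$ for every $\lambda$. It exceeds $\mathcal R_0$ for every $\lambda\ge11$.*
2. *Without the mask and with $\beta=0$, some $\lambda$ gives excess risk at most $9\cdot2^{-\ell/3}\mathcal R_0$.*
3. *With the mask and $\beta=1$, some $\lambda$ gives excess risk at most $9\cdot2^{-\ell/3}\mathcal R_0$.*

The mask halves the invalid selections and rejects a vanishing fraction of pairs. For any fixed per-violation bias $B_\infty^v>0$ and all large $\ell$, it meets the condition

$$
s>\frac{\mathcal R_0+(1-p)B^v_\infty}{\mathcal R_0+\pi B^v_\infty}
$$

under which Corollary 5 of Anonymous (2026) favors masking. That corollary concerns a symmetric mixture model and remains correct there. Theorem 5 shows that it cannot be extended to input-dependent masks with a detached teacher, even up to a constant factor (Appendix A.4).

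### 4.4 Linear features and the oracle mask

For an unrestricted predictor, perfect precision gives zero bias. Shared parameters introduce a further failure. Suppose that $f_\theta=\langle\theta,\phi\rangle$, that $\eta=f_{\theta^\star}$, and that $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$ is positive definite.

**Proposition 6** (Stability threshold). *Consider the gradient flow of (1) in $\theta$ under a marginal-preserving edit.*

1. *With the all-output mask, the flow converges for every $\lambda$.*
2. *If $\lambda<\lambda_c$, it converges for every mask. At conflict $a$, its limit has bias at most $4\lambda^2(1-\lambda/\lambda_c)^{-2}a$.*
3. *If $\lambda>\lambda_c$, there is an instance with two features in which the mask selects exactly the valid pairs and the flow diverges from almost every initial point.*

The proof is in Appendix A.5.

## 5 CERTIFYING AND REPAIRING THE MASK

Above the critical weight, small bias requires either more validity labels or a modified mask. We quantify both options.

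### 5.1 The cost of calibration

An *$\varepsilon$-certificate* is a test that knows the law of $(X,X',\hat V)$ and observes i.i.d. draws with their validity labels. It must accept with probability at most $1/4$ when the bias exceeds $\varepsilon$. It must accept with probability at least $1/2$ when all pairs are valid.

**Corollary 7** (Validity-label complexity). *Let $\lambda>\lambda_c$, $0<u\le1$ and $0<\varepsilon\le cu$. Over marginal-preserving instances with $1-s\le u$, the worst-case number of labels needed for an $\varepsilon$-certificate has order $\varepsilon^{-1}(u/\varepsilon)^{q/2-1}$.*

The lower bound applies to every test, so a tighter binomial interval cannot remove this cost (Appendix A.6).

### 5.2 Influence pruning

A *$\delta$-pruning* removes selected pairs of total probability at most $\delta$. It may use the law of $(X,X',\hat V)$ but no labels.

Let $\beta=0$. Define the *influence* $\rho$ by $\rho^\top L=P^\top$, so that $\rho(z)P(z)$ is the derivative of $\mathbb Ef(X)$ with respect to $\eta(z)$. Our rule removes the pairs whose student has large influence. These inputs still teach, but they learn only from their own labels.

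**Theorem 8** (Optimal pruning). *Let $\beta=0$, $\lambda>4$, $a,u\in(0,1]$ and $\delta\ge0$. For every marginal-preserving edit and every mask with $1-s\le u$, there is a $\delta$-pruning whose bias is at most*

$$
C\,a\Big(1+\frac u{a+\delta}\Big)^{1-2/q}
$$

*simultaneously for all targets with original conflict at most $a$.*

*Conversely, if $a+\delta\le cu$, there is such an edit and mask for which every $\delta$-pruning has bias at least $c\,a\,(1+u/(a+\delta))^{1-2/q}$ on some binary target with original conflict at most $a$.*

For example, taking $\delta=u/10$ restores bias $O(a)$. The original certificate can be reused because pruning cannot increase conflict. The proof is in Appendix A.7.

## 6 CONCLUSION

For the symmetric squared penalty, the linear relation between invalid selections and bias extends to arbitrary edits and masks on finite spaces. Any detachment of the teacher introduces a critical weight. Above it, the worst-case bias is a fractional power of the invalid-selection mass and also depends on the imbalance of the selected pairs. For a fully detached teacher and marginal-preserving edits, pruning by influence removes this amplification. These are worst-case results for fixed masks, soft targets and population penalties. They do not cover hard pseudo-labels or masks that change during training, and they do not show how often the amplification occurs on real tasks.

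## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently reviewed or machine-checked.

## A DEFERRED PROOFS

Inside expectations we abbreviate $\xi=\xi(X)$ and $\xi'=\xi(X')$. By Lemma 1, both lie in $[-1,1]$.

### A.1 Comparison and the critical exponent (Lemma 1)

By linearity, it suffices to show that $Lg\le0$ implies $g\le0$. Suppose that $g$ has a positive maximum at $z$. Every term of $(Lg)(z)$ is nonnegative, so every term vanishes. Hence $P(z)=0$, and $g(x)=g(z)$ whenever $W(x,z)>0$. Some such $x$ exists because $z$ was not discarded, and it has $P(x)>0$. The same argument at $x$ gives $P(x)=0$, a contradiction.

It follows that $L$ is injective and therefore invertible. The inequalities $L0\le P\eta\le L1$ give $0\le f\le1$. □

**The exponent.** Since $(1-t)t^{r-1}\le1/r$, the set defining $q$ is nonempty. It is closed, so the minimum exists. For $r>1$, the maximum of $H_r$ on $[0,1]$ is continuous in $r$. A positive maximum is attained in $(0,1)$, where $H_r(t)$ is strictly decreasing in $r$. Finally, $\max H_2=\lambda(1-\beta)^2/4$. These facts give the three cases in Section 4.1. They also show that when $\lambda\ge\lambda_c$, we can fix $t$ and $b$ with

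$$
0<t<1,\qquad H_q(t)=1,\qquad b=t^{-q}>1.\tag{4}
$$

### A.2 The tail bound (Lemma 4)

Let $\psi$ be odd and nondecreasing on $[-1,1]$. Take $h=\psi\circ\xi$ in (2), and write $f(X)-f(X')=(\xi-\xi')+(\eta(X)-\eta(X'))$. Since $|\psi|\le\psi(1)$,

$$
\mathbb E[\xi\psi(\xi)]\le\lambda\,\mathbb E\big[\hat V(\xi-\xi')(\psi(\xi')-\beta\psi(\xi))\big]+2\lambda\psi(1)\,a.\tag{5}
$$

We test with a truncated power, a standard device for elliptic equations. Put

$$
\psi(v)=\operatorname{sign}(v)\,|v|^{q-1}\mathbf 1\{|v|\ge\tau\},\qquad \kappa=\frac{2\lambda}{1+2\lambda}.
$$

We claim that all $v,v'\in[-1,1]$ satisfy

$$
\lambda(v-v')(\psi(v')-\beta\psi(v))\le|v|^q\mathbf 1\{|v|\ge\tau\}-\tfrac12|v|^q\mathbf 1\{\tau\le|v|<\tau/\kappa\}.\tag{6}
$$

The right side is nonnegative. Negating both variables changes neither side, so assume $v\ge0$. There are three cases.

- If $v'\ge v$, then $\psi(v')\ge\beta\psi(v)$, and the left side is at most zero.
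- If $v'<v$ and $v'<\tau$, then $\psi(v')\le0$, and the left side is again at most zero.
- Otherwise $\tau\le v'<v$, and the left side equals $v^qH_q(v'/v)\le v^q$. If also $v<\tau/\kappa$, then $v'/v>\kappa$, so $H_q(v'/v)\le\lambda(1-\kappa)<1/2$.

This proves (6). Substitute it into (5) and use $\hat V\le1$. The terms $\mathbb E[|\xi|^q\mathbf 1\{|\xi|\ge\tau\}]$ cancel, leaving

$$
\tau^q\,\mathbb P[\tau\le|\xi|<\tau/\kappa]\le\mathbb E\big[|\xi|^q\mathbf 1\{\tau\le|\xi|<\tau/\kappa\}\big]\le4\lambda a.
$$

Apply this at each threshold $\tau\kappa^{-j}\le1$ and sum over $j\ge0$. Since $q\ge1$,

$$
\mathbb P[|\xi|\ge\tau]\le\frac{4\lambda a\,\tau^{-q}}{1-\kappa^q}\le4\lambda(1+2\lambda)\,a\,\tau^{-q}.\qquad\square
$$

### A.3 The sharp bias law (Theorem 3)

**Upper bound.** For $0<\tau\le1$, Lemma 4 gives

$$
T(\tau):=\mathbb E(\xi^2-\tau^2)_+=\int_\tau^12v\,\mathbb P[|\xi|>v]\,dv\le2C_1a\int_\tau^1v^{1-q}\,dv.\tag{7}
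$$

Imbalance controls the errors below $\tau$. Let $\psi$ now clip its argument to $[-\tau,\tau]$, and put $\Psi(v)=\int_0^v\psi$. Monotonicity of $\psi$ and convexity of $\Psi$ give

$$
(v-v')(\psi(v')-\beta\psi(v))\le(1-\beta)(v-v')\psi(v')\le(1-\beta)(\Psi(v)-\Psi(v')).
$$

We have $0\le\Psi(v)\le\tau|v|\le\tau^2+(v^2-\tau^2)_+$ and $(\operatorname{out}-\operatorname{in})_+\le P$. Therefore

$$
\mathbb E[\hat V(\Psi(\xi)-\Psi(\xi'))]=\sum_z(\operatorname{out}(z)-\operatorname{in}(z))\,\Psi(\xi(z))\le u\tau^2+T(\tau).
$$

Since $v^2\le v\psi(v)+(v^2-\tau^2)_+$, inequality (5) yields

$$
\mathbb E\,\xi^2\le T(\tau)+\lambda(1-\beta)\big(u\tau^2+T(\tau)\big)+2\lambda a.\tag{8}
$$

Choose $\tau=(1+u/a)^{-1/q}$, so that $u\tau^2\le a\tau^{2-q}$. In each of the cases $q<2$, $q=2$ and $q>2$, both $\tau^{2-q}$ and $\int_\tau^1v^{1-q}dv$ are at most $C\,\Gamma(1+u/a)$. Equations (7) and (8) prove the upper bound.

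**Lower bound of order $a$.** Take two inputs of mass $a/2$ with targets $0$ and $1$. Let the edit swap them, put the remaining mass on an idle input, and select every pair. The conflict is $a$ and the imbalance is zero. By (3), both errors have magnitude $\lambda'/(1+2\lambda')$, where $\lambda'=\lambda(1+\beta)$. The bias is thus at least $ca$. This settles the case $\lambda<\lambda_c$. It also settles the case $\lambda\ge\lambda_c$ with $u<ba$, where $b$ is given by (4).

**Lower bound with amplification.** Suppose that $\lambda\ge\lambda_c$ and $u\ge ba$. Take the deletion chain with

$$
m=(1-1/b)\,a,\qquad \ell=\lfloor\log_b(u/a)\rfloor\ge1.
$$

Its levels have total mass at most $ab^\ell\le u$. The instance is therefore well defined, with $s(1-p)\le a$ and $1-s\le u$.

Set $g(j)=t^j/(1+\lambda\beta)$, with $g=0$ on the idle input. At level zero,

$$
(Lg)(0)=m\,g(0)\,[1+\lambda\beta(1-t)]\le m=P(0)\eta(0).
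$$

For $1\le j\le\ell$, the identity $1/(bt)=t^{q-1}$ gives

$$
(Lg)(j)=m_jg(j)\Big[1-\frac{\lambda(1-t)}{bt}+\lambda\beta(1-t)\mathbf 1\{j<\ell\}\Big]\le m_jg(j)\,[1-H_q(t)]=0.
$$

Lemma 1 implies $f\ge g$. Hence

$$
\mathbb E\,\xi^2\ge\frac m{(1+\lambda\beta)^2}\sum_{j=1}^\ell b^{\,j(1-2/q)}.
$$

The sum equals $\ell$ when $q=2$. When $q>2$, its last term is at least $(u/(ab))^{1-2/q}$. In both cases the bias is at least $c\,a\,\Gamma(1+u/a)$.

**Keeping every valid pair.** Take two copies of this instance at half the mass, and complement the target on the second copy. Redirect each replacement $(\ell,j)$ with $j\ge1$ to level $j$ of the other copy. This changes neither the marginals nor the selected pairs, so the bias is unchanged. Every rejected pair is now invalid. □

### A.4 Optimized risk (Theorem 5)

Take the deletion chain with $b=2$ and $m=4^{-\ell}$. Split each level and the idle input into a block of inputs of mass $1/N$. The edit chooses the next block according to the chain and then a uniform input in that block. The stated values of $s$, $p$ and $\pi$ follow from Section 4.2, and $\mathcal R_0=2^{-3\ell/2}$.

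Let $M=L^{-1}\operatorname{diag}(P)$. By Lemma 1, its entries are nonnegative and its rows sum to one. The estimator applies $M$ to independent label means of variance $\mathcal R_0$, so its excess risk is

$$
\mathbb E\,\xi^2+\frac{\mathcal R_0}N\sum_{x,z}M(x,z)^2.\tag{9}
$$

**The masked teacher.** Apply (3) at $z$ with the indicator of $z$ as target. This gives $(P(z)+\lambda\operatorname{in}(z))M(z,z)\ge P(z)$, and hence $M(z,z)\ge1/(1+\lambda)$. For $\lambda\le11$, the variance in (9) is therefore at least $\mathcal R_0/144$.

The population solution equals $(\lambda/(\lambda+2))^j$ on level $j$. For $\lambda\ge11$, the last level alone contributes bias at least

$$
2^{-\ell}(121/169)^\ell>2^{-3\ell/2}=\mathcal R_0.
$$

This proves the first claim.

**The two comparators.** In both cases $(1-\beta)(\operatorname{out}-\operatorname{in})=0$. Equation (8) at $\tau=1$ bounds the bias by $2\lambda\pi=4\lambda\,4^{-\ell}$. Taking $h\equiv1$ in (2) shows that $M$ preserves means. It is therefore doubly stochastic and has operator norm at most one.

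The weight $W(x,z)$ depends only on the blocks containing $x$ and $z$. Thus $M$ preserves the space of block-constant functions, which has dimension $\ell+2$. On a function supported in one block and summing to zero, $M$ acts by the scalar

$$
\Big(1+\lambda\,\frac{\operatorname{in}(z)+\beta\operatorname{out}(z)}{P(z)}\Big)^{-1},
$$

where $z$ is any input in that block. Without the mask, $\operatorname{in}=P$. With the mask, $\operatorname{out}=P$ outside level $\ell$, and $\operatorname{in}=P/2$ on level $\ell$. For both comparators the scalar is at most $2/\lambda$. Hence $\sum M(x,z)^2\le\ell+2+4N/\lambda^2$, and (9) is at most

$$
\mathcal R_0\big[(\ell+2)4^{-\ell}+4\lambda^{-2}+4\lambda\,2^{-\ell/2}\big].
$$

At $\lambda=2^{\ell/6}$, the bracket is at most $9\cdot2^{-\ell/3}$. □

The masking condition in Section 4.3 rearranges to $(2s-1/s)\,4^{-\ell}B_\infty^v>2^{-5\ell/2}$, which holds for all large $\ell$.

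### A.5 The stability threshold (Proposition 6)

After rescaling time, the flow is

$$
\dot\theta=\Sigma\theta^\star-(\Sigma+\lambda G)\theta,\qquad G=\mathbb E\big[\hat V(\phi(X')-\beta\phi(X))(\phi(X')-\phi(X))^\top\big].
$$

It converges whenever $\theta^\top(\Sigma+\lambda G)\theta>0$ for all $\theta\ne0$.

**The all-output mask.** Equality of the marginals gives $\theta^\top G\theta=\frac{1+\beta}2\,\mathbb E(f_\theta(X')-f_\theta(X))^2\ge0$.

**Weights below $\lambda_c$.** The inequality $(v'-\beta v)(v'-v)\ge-(1-\beta)^2v^2/4$ gives

$$
\theta^\top(\Sigma+\lambda G)\theta\ge(1-\lambda/\lambda_c)\,\theta^\top\Sigma\theta.
$$

The limiting parameter error $d$ satisfies $(\Sigma+\lambda G)d=-\lambda G\theta^\star$. Cauchy–Schwarz, marginal preservation and $|\eta(X)-\eta(X')|\le1$ give

$$
(1-\lambda/\lambda_c)\,d^\top\Sigma d\le\lambda|d^\top G\theta^\star|\le2\lambda\sqrt{a\,d^\top\Sigma d}.
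$$

The bias is $d^\top\Sigma d$, so the second claim follows.

**Weights above $\lambda_c$.** For this construction, put $t=(1+\beta)/2<1$ and $b=t^{-2}$. Take two copies of the chain, with $m$ chosen so that their levels have total mass one. Send every replacement to the other copy, and let $\eta$ be the indicator of the second copy. The mask then selects exactly the valid pairs.

Use the features $(\eta,g)$, where $g=t^j$ on level $j$ of the first copy and $g=0$ on the second. Both $\Sigma$ and $G$ are diagonal, and $\theta^\star=(1,0)$. Since $m_jt^{2j}=m$,

$$
\Sigma_{22}=(\ell+1)m,\qquad G_{22}=\ell m(t-\beta)(t-1)=-\ell m/\lambda_c.
$$

Thus $\dot\theta_2=m(\ell\lambda/\lambda_c-\ell-1)\,\theta_2$. For large $\ell$ the coefficient is positive, and the flow diverges unless $\theta_2(0)=0$. □

### A.6 Validity-label complexity (Corollary 7)

Put $a_*=\varepsilon^{q/2}u^{1-q/2}$, so that $a_*^{2/q}u^{1-2/q}=\varepsilon$. The claim is that the label complexity has order $1/a_*$.

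**Sufficiency.** By Theorem 3, there is $c_1>0$ such that bias above $\varepsilon$ implies conflict above $c_1a_*$. In that case a draw is selected and invalid with probability above $c_1a_*$. Draw $\lceil2/(c_1a_*)\rceil$ pairs and accept if none is selected and invalid. A wrong acceptance has probability at most $\mathrm e^{-2}<1/4$. The test always accepts when all pairs are valid.

**Necessity.** Take the single chain of Appendix A.3 with $a=C'a_*$, where $C'$ is large enough to make its bias exceed $\varepsilon$. The requirement $u\ge ba$ holds when $\varepsilon/u$ is small enough. Compare its target with the target that is identically zero. Their validity labels differ only on the pairs $(0,1)$ and $(\ell,0)$, which have total probability at most $2a$. With $k$ draws, the acceptance probabilities differ by at most $2ka$. A certificate requires a difference of at least $1/4$, so $k\ge1/(8a)$. □

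### A.7 Optimal pruning (Theorem 8)

If $\delta\le a$, Theorem 3 gives the upper bound without pruning. For $\delta>a$, put

$$
\tau=\min\{1,\delta/u\}^{1/q},\qquad C_2=1+\lambda+\frac{2\lambda C_1}{q-1},\qquad K=2C_2\tau^{1-q},\qquad S=\{z:\rho(z)>K\}.
$$

Remove every pair with $X'\in S$. By Lemma 1, $L^{-1}$ is entrywise nonnegative, so $\rho\ge0$. By the definition of $\rho$,

$$
\sum_z\rho(z)(Lg)(z)=\mathbb E\,g(X)\quad\text{for every }g.\tag{10}
$$

Throughout this proof, $L$ refers to the original mask.

**The removed mass.** Let $F$ solve (3) with target $\mathbf 1_S$. This target has conflict at most $2P(S)$, so Lemma 4 gives

$$
\mathbb E(F-\tau)_+\le P(S)+\mathbb E(|F-\mathbf 1_S|-\tau)_+\le P(S)+\frac{2C_1P(S)}{q-1}\,\tau^{1-q}.
$$

Taking $h\equiv1$ in (2) gives

$$
\mathbb EF=P(S)+\lambda\sum_z(\operatorname{out}(z)-\operatorname{in}(z))F(z)\le P(S)+\lambda u\tau+\lambda\,\mathbb E(F-\tau)_+.
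$$

Together these bound $\mathbb EF$ by $\lambda u\tau+C_2\tau^{1-q}P(S)$. Equation (10) gives $\mathbb EF\ge KP(S)$. Hence $P(S)\le\lambda u\tau^q/C_2\le\delta$. By marginal preservation, the removed mass is at most $\delta$.

**The bias after pruning.** Let $\xi$ be the error after pruning for any target with original conflict at most $a$. On $S$ we have $\xi=0$, so $L|\xi|\le0$ there. Outside $S$, equation (3) is unchanged because $\beta=0$. There the triangle inequality gives

$$
(L|\xi|)(z)\le|(L\xi)(z)|\le\lambda\sum_xW(x,z)\,|\eta(x)-\eta(z)|.
$$

Since $0\le\rho\le K$ outside $S$, equation (10) yields $\mathbb E|\xi|\le\lambda Ka$. The pruned instance also has conflict at most $a$, so (7) applies to it. Therefore

$$
\mathbb E\,\xi^2\le\tau\,\mathbb E|\xi|+T(\tau)\le Ca\,\tau^{2-q}=Ca\max\{1,u/\delta\}^{1-2/q}.
$$

As $\delta>a$, this proves the upper bound.

**Optimality.** Take $t$ and $b$ from (4), which for $\beta=0$ satisfy $t=\lambda/(b+\lambda)$. Put

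$$
m=(1-1/b)\,a,\qquad J=1+\lfloor2\delta/m\rfloor,\qquad \ell=\Big\lfloor\log_b\frac u{Ja}\Big\rfloor.
$$

Then $Ja\le C(a+\delta)$, so $\ell\ge1$ when $a+\delta\le cu$. Take $J$ disjoint deletion chains with these parameters and one idle input. Their levels have total mass at most $Jab^\ell\le u$.

Any $\delta$-pruning removes mass at most $\delta/J<m/2$ from some chain. Let $\eta$ be the indicator of level zero of that chain. Its original conflict is $m\le a$. Suppose that the pair $(j-1,j)$ in this chain loses a fraction $\epsilon_j$ of its mass. Each such pair has mass at least $m$, so $\sum_j\epsilon_j<1/2$. The pruned solution satisfies $f(0)=1$ and

$$
f(j)=\frac{\lambda(1-\epsilon_j)}{b+\lambda(1-\epsilon_j)}\,f(j-1)\ge(1-\epsilon_j)\,t\,f(j-1).
$$

Thus $f(\ell)\ge t^\ell/2$, and the bias is at least

$$
\frac m4\,b^{\,\ell(1-2/q)}\ge\frac m4\Big(\frac u{bJa}\Big)^{1-2/q}\ge c\,a\Big(1+\frac u{a+\delta}\Big)^{1-2/q}.\qquad\square
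$$
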